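# Irreducible Mind Change Bounds for Exact Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite class of recursive functions is called $\alpha$-irreducible if it can be learned with the ordinal mind change bound $\alpha$ while none of its infinite subclasses can be learned with a smaller bound. Jain, Menzel and Stephan showed that the infinite ordinals having such a class are the recursive powers of $\omega$. They obtained exact learners only by confining all learners to one notation for ordinals. This paper determines what happens to exactly learnable classes when the learner for the subclass may choose its own notation. (a) If the class is learned with a counter written in Cantor normal form, then an infinite power $\omega^\gamma$ has an irreducible class iff $\gamma=3$ or $\gamma$ is a sum of at most two powers of $\omega$. In particular, every bound from $\omega^3$ up to, but excluding, $\omega^\omega$ can be replaced by $\omega^3$ on an infinite subclass, and $\omega^3$ is optimal. (b) If the notation may be built together with the class, then every infinite recursive power of $\omega$ has an exactly learnable irreducible class. (c) For sublearners, all these powers remain irreducible even in Cantor normal form.

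## 1 Introduction

In Gold's model of inductive inference [6], a learner reads the values of a recursive function one after another and keeps proposing programs for it. It succeeds if its proposals settle on one correct program. Freivalds and Smith [5] measured the difficulty of such a task by an ordinal: the learner carries a counter which starts at $\alpha$ and must go down whenever a hypothesis is replaced. This criterion is called $\mathrm{Ex}_\alpha$; see Definition 2.5.

Jain, Menzel and Stephan [7] asked whether the bound can be lowered by passing to an infinite subclass. They proved that, for $\alpha\ge2$, this can fail iff $\alpha$ is a power of $\omega$ [7, Theorem 4.7]. Their counterexamples come in two versions. In the first, the class has an exact learner, that is, one which learns no function outside the class, but the learners for the subclasses must all use one fixed notation for ordinals. In the second, every notation is permitted, but exactness is given up. The difference is substantial: the classes of the first version are all $\mathrm{Ex}_\omega$-identifiable in another notation, see Remark 2.7. So it is natural to ask which bounds remain irreducible when the class is exactly learnable and the learner for the subclass is free to choose its notation.

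For classes learned in the usual notations, the answer depends on the multiplicative structure of the bound. Write $\gamma\geq1$ as a non-increasing sum of powers of $\omega$. Delete all terms after the second if $\gamma$ is infinite, and all terms after the third if $\gamma$ is finite. Theorem 4.3 shows that the exponent of the bound $\omega^\gamma$ can always be shortened in this way on an infinite subclass. For example,

$$\omega^{100}\ \text{drops to}\ \omega^3,\qquad \omega^{\omega+7}\ \text{drops to}\ \omega^{\omega+1},\qquad \omega^{\omega^2+\omega\cdot5+3}\ \text{drops to}\ \omega^{\omega^2+\omega}.$$

This holds for every notation admitted in the exact version of [7, Theorem 4.7]. Theorem 5.4 shows that the resulting bound is optimal in all cases. Theorem 5.5 gives the optimal bounds when the subclass has to be learned in a notation of Kleene's kind.

The collapse disappears if the notation is built together with the class. Theorem 5.6 obtains in this way an exactly learnable irreducible class for every infinite recursive power of $\omega$. This strengthens the notation-free counterexamples of [7] by adding exactness. Theorem 6.1 does the same for sublearners, which have to learn the whole class while respecting the smaller bound on an infinite part of it. There the usual notations suffice.

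Ambainis [1] showed that the power of an ordinal counter depends on its notation; a similar phenomenon had been found by Ershov [4] for limit-recursive sets. More general counters were studied in [2,11]. These results concern the learning of a whole class, whereas here the learner may give up on most of the class. To our knowledge, Theorems 4.7 and 5.4 of [7] are the strongest earlier results on the present question.

## 2 Preliminaries

**Notation 2.1.** For recursion theory see Soare [12]. The set of finite strings of natural numbers is $\mathbb N^*$, the empty string is $\lambda$, and $f[n]=f(0)\ldots f(n-1)$. The symbols $\subseteq$ and $\subset$ denote the prefix and proper prefix relations. Let $\varphi$ be an acceptable numbering, $K$ the halting problem, and $K',K'',K'''$ its jumps. The $\Sigma^0_3$ sets are the sets which are r.e. in $K'$. By the Limit Lemma, a set is $A'$-recursive iff it is the pointwise limit of an $A$-recursive sequence. The quantifiers $\forall^\infty$ and $\exists^\infty$ mean "for almost all", that is, for all but finitely many, and "for infinitely many".

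**Definition 2.2 (Explanatory and Exact Learning)** [6,10]**.** A *learner* is a total recursive function $M:\mathbb N^*\to\mathbb N\cup\{?\}$. Its values other than ? are *hypotheses*. It *Ex-identifies* $f$ if there is an $e$ with $\varphi_e=f$ and $M(f[n])=e$ for almost all $n$. A learner for a class $S$ is *exact* if it Ex-identifies no function outside $S$.

Throughout, $N_0,N_1,\ldots$ is an effective list of all partial recursive functions from $\mathbb N^*$ to $\mathbb N\cup\{?\}$.

**Remark 2.3 (Ordinals).** Sums and products of ordinals are the usual ones, so $\omega\cdot2=\omega+\omega$. The natural sum $\oplus$ adds the coefficients of Cantor normal forms. We use the following standard facts.

- Let $\theta$ be a power of $\omega$. A finite union of sets of ordinals of order type below $\theta$ has order type below $\theta$. A sum of $\omega$ many ordinals below $\theta$ is at most $\theta$.
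- The ordinals below $\omega^{\omega^\delta}$ are closed under multiplication.
- Every infinite power of $\omega$ is uniquely a product $\mu_1\mu_2\cdots\mu_r$, where $\mu_1\ge\ldots\ge\mu_r$ and each $\mu_i$ has the form $\omega^{\omega^\delta}$. The $\mu_i$ are called its *factors*.

**Definition 2.4 (Notations).** As in [7], a *notation* is a recursive well-ordering of $\mathbb N$, and each number represents the order type of its set of predecessors. A notation is *additive* if $\oplus$ is a total recursive operation in it. It is *arithmetic* if this holds for $\oplus$, sum and product.

The notations fixed in [7, Theorems 4.7 and 5.4] are additive. The usual notation for the ordinals below $\varepsilon_0$ is arithmetic. Every recursive ordinal occurs in an arithmetic notation: starting from a notation of type $\delta$ and forming Cantor normal forms twice, one gets an arithmetic notation of type $\omega^{\omega^\delta}$.

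**Definition 2.5 (Ordinal Mind Change Bounds)** [5,7]**.** An *$\alpha$-counter* is a total recursive function $\mathrm{ord}$ from $\mathbb N^*$ into a notation containing $\alpha$, such that $\mathrm{ord}(\lambda)\le\alpha$ and $\mathrm{ord}(\tau)\le\mathrm{ord}(\sigma)$ whenever $\sigma\subseteq\tau$. Its *final value* on $f$ is $\lim_n\mathrm{ord}(f[n])$.

A string is *legal* for $(M,\mathrm{ord})$ if any two of its prefixes on which $M$ outputs different hypotheses have different counter values. The pair *$\mathrm{Ex}_\alpha$-identifies* $f$ if $M$ Ex-identifies $f$ and all prefixes of $f$ are legal. A class is *$\mathrm{Ex}_\alpha$-identifiable* if one such pair identifies all its members in this sense. Any notation may be used unless one is specified.

**Definition 2.6 (Irreducibility and Truncation).** An infinite $\mathrm{Ex}_\alpha$-identifiable class is *$\alpha$-irreducible* if it has no infinite $\mathrm{Ex}_\beta$-identifiable subclass for any $\beta<\alpha$.

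For infinite $\alpha$, let $\mu_1,\ldots,\mu_r$ be the factors of the largest power of $\omega$ not exceeding $\alpha$. The *truncation* of $\alpha$ is

$$\alpha^*=\begin{cases}\omega^{\min\{r,3\}}&\text{if }\mu_1=\omega;\\ \mu_1&\text{if }\mu_1>\omega\text{ and }r=1;\\ \mu_1\mu_2&\text{if }\mu_1>\omega\text{ and }r\ge2.\end{cases}$$

Note that $\alpha^{**}=\alpha^*\le\alpha$ and that $\beta\le\alpha$ implies $\beta^*\le\alpha^*$.

**Remark 2.7.** The exact classes $\{f_1,f_2,\ldots\}$ built in [7, Theorem 4.7] are not $\alpha$-irreducible when $\alpha>\omega$. In that construction, $k\mapsto f_k(0)$ is recursive and one-one with recursive range, and a recursive function $p(k,s)$ converges in $s$ to an index for $f_k$. Order the pairs $(k,s)$ with $s=0$ or $p(k,s)\ne p(k,s-1)$ by increasing $k$ and then by decreasing $s$. This order has type $\omega$. On a string of length $s$ beginning with $f_k(0)$, output $p(k,s)$ and set the counter to the pair $(k,s')$ with the largest $s'\le s$. Thus the whole class is $\mathrm{Ex}_\omega$-identifiable.

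## 3 Exact Learners

This section provides one tool for passing to subclasses and one for building exactly learnable classes.

**Lemma 3.1.** *Let $(M,\mathrm{ord})$ $\mathrm{Ex}_\alpha$-identify $S$, let $\beta\le\alpha$, and let $Y$ be a recursive set of counter values of order type at most $\beta+1$. Then the functions in $S$ with final value in $Y$ form an $\mathrm{Ex}_\beta$-identifiable class. If $M$ is exact, the new learner is exact as well.*

**Proof.** Extend the ordering of $Y$ at its upper end to a notation containing $\beta$. The members of $Y$ then represent ordinals at most $\beta$. On input $\sigma$, output $M(\sigma)$ if $\mathrm{ord}(\sigma)\in Y$ and ? otherwise. The new counter is the last value in $Y$ which $\mathrm{ord}$ has taken on a prefix of $\sigma$, or $\beta$ if there is none. Legal strings remain legal. The new learner Ex-identifies $f$ iff $M$ does and the final value on $f$ is in $Y$. ∎

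The lower bounds will mostly use only the following non-effective measure. Measures of this kind are familiar from topological treatments of mind changes [9].

**Definition 3.2 (Rank).** A learner $N$ has *rank at most $\beta$* on a set $B$ of strings if there is a map $c$ from $B$ to the ordinals at most $\beta$ such that, for $\sigma\subseteq\tau$ in $B$, one has $c(\tau)\le c(\sigma)$, with strict inequality if $N(\sigma)\ne N(\tau)$. The map need not be recursive. The *rank* is the least such $\beta$, or $\infty$ if there is none. If $B$ is not mentioned, it is $\mathbb N^*$.

Given a learner $N$ with a $\beta$-counter, let $N^\circ(\sigma)$ be the last hypothesis output by $N$ on a legal prefix of $\sigma$, or ? if there is none. Then $N^\circ$ Ex-identifies every function which $N$ $\mathrm{Ex}_\beta$-identifies. It has rank at most $\beta+1$: let $c(\sigma)$ be the counter value at the longest legal prefix carrying a hypothesis, or $\beta+1$ if there is none.

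**Definition 3.3 (Labellings and Fans).** A *node* is a string ending in a non-zero entry. An *$\alpha$-labelling* consists of an r.e. set $D$ of nodes and a partial recursive function $o$ from $D$ to the ordinals below $\alpha$, in a notation containing $\alpha$, such that $o(\rho')<o(\rho)$ for all $\rho\subset\rho'$ in $D$.

A *fan* of the labelling is given by a string $\tau$ and a number $a>0$ such that $\tau0^wa\in D$ for all $w$. It is the set of all $\sigma$ with $\tau\subseteq\sigma\subset\tau0^wa0^\infty$ for some $w$.

**Proposition 3.4.** *Let $(\tau_k,a_k)$ be a $K'$-recursive sequence of fans of an $\alpha$-labelling $(D,o)$, and let $E_k$ be a $K'$-recursive sequence of finite sets, given by canonical indices. Then there are numbers $w_k\ge k$ such that the functions $f_k=\tau_k0^{w_k}a_k0^\infty$ satisfy the following.*

(a) *No member of $E_k$ is an index for $f_k$.*

(b) *The class $\{f_0,f_1,\ldots\}$ is infinite and exactly $\mathrm{Ex}_\alpha$-identifiable in the notation of $o$. The final value on $f_k$ is $o(\tau_k0^{w_k}a_k)$.*

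**Proof.** For each $e\in E_k$, ask $K$ whether $\varphi_e$ takes a non-zero value at some $x\ge|\tau_k|$, and find such an $x$ if it does. Let $u_k$ exceed $k$ and all numbers found. Every choice of $w_k\ge u_k$ satisfies (a) and makes the class infinite.

The set of tuples $y=(k,\tau_k,a_k,u_k)$ is $\Sigma^0_3$. Write it as $\{y:\exists z\,R(y,z)\}$ with $R$ in $\Pi^0_2$, and write $\neg R(y,z)$ as $\exists t\,Q(y,z,t)$ with $Q$ in $\Pi^0_1$. A *certificate* for $y$ is a tuple $(z,t_0,\ldots,t_{z-1})$ such that $R(y,z)$ holds and each $t_j$ is the least $t$ with $Q(y,j,t)$. Being a certificate is a $\Pi^0_2$ condition. Each tuple in the set has exactly one certificate, and other tuples have none.

Let $w_k$ be the code of $(k,\tau_k,a_k,u_k)$ together with its certificate, in a coding for which $w_k\ge u_k$. The set $F=\{\tau_k0^{w_k}a_k:k\in\mathbb N\}$ is $\Pi^0_2$. Indeed, a node has only finitely many decompositions $\tau0^wa$, and for each of them one can decode $w$ and check the certificate. Hence there is a recursive $p$ such that $\varphi_{p(\rho)}=\rho0^\infty$ for $\rho\in F$, while $\varphi_{p(\rho)}$ has finite domain for $\rho\notin F$.

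The learner starts with counter value $\alpha$. On an input $\rho0^n$, where $\rho$ is enumerated into $D$ within $n$ steps, it outputs $p(\rho)$ and sets the counter to $o(\rho)$. On other inputs it outputs ? and leaves the counter unchanged. All strings are legal and every $f_k$ is identified. Every total function computed by a hypothesis is one of the $f_k$, so the learner is exact. ∎

**Corollary 3.5.** *For every $K'$-recursive sequence of fans of an $\alpha$-labelling, there is an infinite class which is exactly $\mathrm{Ex}_\alpha$-identifiable in the notation of the labelling and has the following property: every learner which is constant on almost all of the fans Ex-identifies only finitely many of its members.*

*In particular, the class is $\alpha$-irreducible if $\alpha$ is a limit ordinal and every learner of rank below $\alpha$ is constant on almost all of the fans.*

**Proof.** Let $E_k$ consist of the values $N_i(\tau_k)$, $i<k$, which are defined and different from ?. If $i<k$ and $N_i$ is constant on the $k$-th fan, then $N_i$ does not identify $f_k$. For the last statement, a learner $N$ with a $\beta$-counter, $\beta<\alpha$, yields the learner $N^\circ$ of rank at most $\beta+1<\alpha$. ∎

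## 4 Smaller Bounds for Infinite Subclasses

The collapse comes from the fact that a $K'$-recursive sequence cannot keep up with four nested limits. Reading information off the limit behaviour of a sequence is an idea familiar from cohesive sets [8]. The connection between jumps and powers of $\omega$ is familiar from recursive structure theory [3].

Call $V\subseteq\mathbb N^4$ *negligible* if $\forall^\infty a\,\forall^\infty b\,\forall^\infty c\,\forall^\infty d\,[(a,b,c,d)\notin V]$.

**Lemma 4.1.** *For every $K'$-recursive sequence $v_0,v_1,\ldots$ in $\mathbb N^4$, some recursive negligible set contains $v_n$ for infinitely many $n$.*

**Proof.** Four applications of the Limit Lemma give a recursive $\{0,1\}$-valued function $g$ with

$$K'''(x)=\lim_a\lim_b\lim_c\lim_d g(x,a,b,c,d).$$

For each fixed $x$, the set $\{v:g(x,v)\ne K'''(x)\}$ is recursive and negligible. If the lemma failed, then $K'''(x)=\lim_n g(x,v_n)$ for all $x$. This would make $K'''$ recursive in $K''$. ∎

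For a power $\theta$ of $\omega$, a *$\theta$-block* is an interval $[\theta q,\theta(q+1))$, where $q$ is an ordinal.

**Lemma 4.2.** *In an additive notation containing $\theta$, it is decidable whether two ordinals lie in the same $\theta$-block.*

**Proof.** The blocks of $x$ and $y$ coincide iff $x\oplus u=y\oplus v$ for some $u,v<\theta$. The block of $x$ is below that of $y$ iff $x\oplus\theta\le y\oplus v$ for some $v<\theta$. Thus each of the three possible relative positions is an r.e. condition. ∎

**Theorem 4.3.** *Let $\alpha$ be infinite. Let $S$ be an infinite, exactly Ex-identifiable class which is $\mathrm{Ex}_\alpha$-identifiable in an additive notation. Then $S$ has an infinite $\mathrm{Ex}_{\alpha^*}$-identifiable subclass. If the given $\mathrm{Ex}_\alpha$-learner is exact, the learner for the subclass can be chosen exact.*

**Proof.** Let $C$ be the set of final values of the given counter on $S$. By Lemma 3.1, it suffices to find a recursive set $Y$ of order type at most $\alpha^*$ which contains the final values of infinitely many members of $S$. If $C$ is finite, a singleton will do. So assume that $C$ is infinite.

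**Reduction to a power of $\omega$.** Let $M$ be an exact Ex-learner for $S$. Then $\varphi_e\in S$ iff $\varphi_e$ is total and there are $d,n$ such that $\varphi_d=\varphi_e$ and $M(\varphi_e[m])=d$ for all $m\ge n$. This condition is $\Sigma^0_3$, and therefore $C$ is $\Sigma^0_3$.

Let $\kappa\le\alpha$ be the least ordinal with infinitely many members of $C$ below it. It is a limit ordinal. So $\kappa=\kappa_0+\beta$, where $\beta$ is an infinite power of $\omega$ and $I=[\kappa_0,\kappa)$ is a $\beta$-block. Let $x_0,x_1,\ldots$ be a one-one $K'$-recursive enumeration of $C\cap I$. Every bounded part of $I$ contains only finitely many $x_n$.

Let $\mu_1,\ldots,\mu_r$ be the factors of $\beta$. If $r\le2$, then $\beta=\beta^*\le\alpha^*$ and one takes $Y=I$. From now on, let $r\ge3$.

**Pieces.** For $0\le i\le r$, the *blocks of level $i$* are the $\mu_1\cdots\mu_i$-blocks in $I$. Those of level $0$ are single points. A block of level $i\ge1$ consists of a sequence of type $\mu_i$ of blocks of level $i-1$.

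Let $\pi_0(x)$ be the number representing $x$. For $i\ge1$, let $\pi_i(x)$ be the least number representing an ordinal $y$ such that

- $x$ and $y$ lie in the same block of level $i$, and
- the block of level $i-1$ of $y$ is not below that of $x$.

By Lemma 4.2, each $\pi_i$ is recursive on $I$. Its non-empty fibres are called *$i$-pieces*.

The function $\pi_i$ is constant on blocks of level $i-1$. It is non-decreasing on each block of level $i$, and it has disjoint ranges on different blocks of level $i$. So each block of level $i$ is divided into a sequence of $i$-pieces of type at most $\omega$. For $i\ge1$, an $i$-piece is bounded in its block. Hence it consists of a sequence of blocks of level $i-1$ of some type $\xi<\mu_i$.

**Large sets branch.** Say that $Z\subseteq I$ *branches at* $(l_1,\ldots,l_d)$ if

$$\exists^\infty a_1\ldots\exists^\infty a_d\ \exists z\in Z\ [\pi_{l_1}(z)=a_1\wedge\ldots\wedge\pi_{l_d}(z)=a_d].$$

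Put $\theta_0=1$ and $\theta_1=\omega$. Put $(\theta_2,\theta_3)=(\omega^2,\omega^3)$ if $\mu_1=\omega$, and $(\theta_2,\theta_3)=(\mu_1,\mu_1\mu_2)$ otherwise. In both cases $\theta_3=\beta^*$, $\mu_1\le\theta_2$, and

$$\theta_{d-1}\,\xi<\theta_d\quad\text{for }d\in\{2,3\}\text{ and }\xi<\mu_2.\tag{1}$$

We claim that if $d\le3$ and a subset $Z$ of an $i$-piece has order type at least $\theta_d$, then $Z$ branches at some $(l_1,\ldots,l_d)$ with $i>l_1>\ldots>l_d\ge0$.

The proof is by induction on $i$. The case $d=0$ only says that $Z$ is non-empty, and no other case arises for $i=0$. So let $d,i\ge1$, and call the intersections of $Z$ with the $(i-1)$-pieces its *parts*.

If some part has type at least $\theta_d$, apply the induction hypothesis to it. If infinitely many parts have type at least $\theta_{d-1}$, then by the induction hypothesis infinitely many of them branch at the same tuple $(l_2,\ldots,l_d)$. In this case take $l_1=i-1$.

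Suppose that neither case holds. Remove the finitely many parts of type at least $\theta_{d-1}$. Each has type below $\theta_d$, so the remainder $Z'$ still has type at least $\theta_d$. This is impossible:

- If $d=1$, then $Z'$ is empty.
- If $d\ge2$ and $i=1$, the whole piece has type below $\mu_1\le\theta_d$.
- If $d\ge2$ and $i\ge2$, then $Z'$ meets each block of level $i-1$ in a set of type at most $\theta_{d-1}$. So its type is at most $\theta_{d-1}\xi$ for some $\xi<\mu_i\le\mu_2$, which is below $\theta_d$ by (1).

This proves the claim.

**Construction of $Y$.** Treat the finitely many triples with $r>l_1>l_2>l_3\ge0$ one after another. For each triple, apply Lemma 4.1 to the image of the current sequence under

$$x\mapsto(\pi_r(x),\pi_{l_1}(x),\pi_{l_2}(x),\pi_{l_3}(x)).$$

Then keep only the terms mapped into the negligible set obtained. They again form an infinite $K'$-recursive sequence.

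Let $Y'\subseteq I$ be the intersection of the preimages of these negligible sets. It is recursive and contains infinitely many $x_n$. By negligibility, the intersection of $Y'$ with almost every $r$-piece branches at none of the triples. By the claim, these intersections have type below $\theta_3$.

Obtain $Y$ from $Y'$ by removing the finitely many exceptional $r$-pieces. They are bounded in $I$, so only finitely many $x_n$ are lost. The $r$-pieces form a sequence of type $\omega$, and hence $Y$ has type at most $\theta_3=\beta^*\le\alpha^*$. ∎

## 5 Irreducible Classes

We now show that $\alpha^*$ cannot be improved. The underlying tree is a variant of the step functions of Freivalds and Smith [5]. Definition 5.1, Lemma 5.2 and Proposition 5.3 refer to an arbitrary fixed arithmetic notation.

**Definition 5.1 (Bands).** For an ordinal $x$, let $\bar x$ be one more than the number representing $x$. Let $T_\kappa$ be the set of strings whose non-zero entries are, in order, $\bar x_1,\ldots,\bar x_m$ with $\kappa>x_1>\ldots>x_m$. The *height* $h(\sigma)$ of such a string is $x_m$, or $\kappa$ if $m=0$.

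For $\tau\in T_\kappa$ and $x\le h(\tau)$, the *band* $[\tau,x]$ is

$$\{\sigma\in T_\kappa:\tau\subseteq\sigma\wedge h(\sigma)\ge x\}.$$

Its *width* is the ordinal $w$ with $x+w=h(\tau)$. A *subband* is a band $[\tau',x']$ with $\tau'\in[\tau,x]$ and $x'\ge x$.

The nodes of $T_\kappa$ with their heights form a $\kappa$-labelling. Every band has subbands of all smaller widths. A band $[\tau,x]$ of width $1$ contains the fan $(\tau,\bar x)$.

A learner has rank $0$ on a band iff it is constant there, which is a $\Pi^0_1$ condition. It has finite rank on a band iff there is a bound on the number of its changes along chains in the band, which is a $\Sigma^0_2$ condition.

**Lemma 5.2.** *Let $w,\eta,\xi$ be non-zero ordinals.*

(a) *If a learner has rank below $\eta\xi$ on a band of width at least $w\xi$, then it has rank below $\eta$ on some subband of width $w$.*

(b) *If finitely many learners have finite rank on a band of width $w\omega$, then all of them are constant on a common subband of width $w$.*

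**Proof.** (a) Let the band be $[\tau,x]$, and let $c$ be a map as in Definition 3.2 with $c(\tau)<\eta\xi$. Suppose that no subband is as required. We show by induction on $\zeta\le\xi$ that every $\sigma$ in the band with $h(\sigma)\ge x+w\zeta$ satisfies $c(\sigma)\ge\eta\zeta$. For $\zeta=\xi$ and $\sigma=\tau$, this is a contradiction.

The case $\zeta=0$ is trivial, and limit steps follow by continuity. For the successor step, let $h(\sigma)\ge x+w\zeta+w$, and choose $\sigma'\supseteq\sigma$ with exactly this height. The subband $[\sigma',x+w\zeta]$ has width $w$, and on it $c\ge\eta\zeta$ by the induction hypothesis. So one can write $c=\eta\zeta+c'$ there. The map $c'$ witnesses rank at most $c'(\sigma')$ on this subband. Therefore $c'(\sigma')\ge\eta$ and $c(\sigma)\ge c(\sigma')\ge\eta(\zeta+1)$.

(b) Suppose there are $m$ learners, each of rank below the natural number $n$. Pass to a subband of width $w\cdot n^m$ and apply (a) $m$ times with $\eta=1$ and $\xi=n$. ∎

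The oracle $K'$ cannot in general tell which learners have rank below $\alpha$. The next proof avoids this question. It selects a larger set of learners, for which membership is decidable in $K''$ and which can still be defeated simultaneously.

**Proposition 5.3.** *Let $\alpha=\alpha^*$ and let $v$ be a non-zero ordinal. There is a $K'$-recursive sequence of bands of width $v$ in $T_{v\alpha}$ such that every learner of rank below $\alpha$ is constant on almost all of them.*

**Proof.** Choose $\theta$, $\mu$ and a set $\Xi$ according to the factors of $\alpha$.

- If $\alpha=\mu_1$, let $\theta=1$, $\mu=\mu_1$ and $\Xi=\{1\}$.
- If $\alpha=\mu_1\mu_2$, let $\theta=1$, $\mu=\mu_1$ and $\Xi=\{\xi:1\le\xi<\mu_2\}$.
- If $\alpha=\omega^3$, let $\theta=\mu=\omega$ and $\Xi=\{1,2,\ldots\}$.

In each case $\Xi$ is recursive and closed under products, and $\theta\mu\xi\le\alpha$ for all $\xi\in\Xi$. Every ordinal below $\alpha$ is below $\theta\mu\xi$ for some $\xi\in\Xi$.

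Let $(L_i,\xi_i)$ be a $K'$-recursive list of all pairs of a learner and a member of $\Xi$. Call $i$ *correct* if $L_i$ has rank below $\theta\mu\xi_i$. Every learner of rank below $\alpha$ has a correct index.

For a finite set $I$, let $\xi_I$ be the product of the $\xi_i$, $i\in I$, in order of increasing $i$. Call $I$ *admissible* if, for every $\eta$ with $1\le\eta<\mu$, every band of width $v\theta\mu\xi_I$ has a subband of width $v\theta\eta$ on which all $L_i$, $i\in I$, have rank below $\theta$. The empty set is admissible. Widths can be checked recursively and $\theta\in\{1,\omega\}$, so admissibility is a $\Pi^0_3$ condition on the programs and ordinals involved.

**Correct indices can be added.** Let $I$ be admissible, and let $i$ be correct and larger than all members of $I$. Consider a band of width $v\theta\mu\xi_I\xi_i$ and an ordinal $\eta$ with $1\le\eta<\mu$.

By Lemma 5.2(a), there is a subband $B'$ of width $v\theta\mu\xi_I$ on which $L_i$ has rank below $\theta\mu$. This rank is below $\theta\eta'$ for some $\eta'$ with $1\le\eta'<\mu$. Since $\eta\eta'<\mu$, admissibility of $I$ gives a subband $B''$ of $B'$ of width $v\theta\eta\eta'$ on which all $L_j$, $j\in I$, have rank below $\theta$. By Lemma 5.2(a) again, $B''$ has a subband of width $v\theta\eta$ on which $L_i$ also has rank below $\theta$. So $I\cup\{i\}$ is admissible.

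**Choice of the bands.** Define $J$ inductively by putting $i$ into $J$ iff $\{j\in J:j<i\}\cup\{i\}$ is admissible. All finite initial parts of $J$ are admissible, and $J$ contains every correct index. As $J$ is $K''$-recursive, it is the limit of a $K'$-recursive sequence $J_s$.

Given $k$, search with the oracle $K'$ for an $s\ge k$ and a band $B_k$ of width $v$ on which all $L_i$ with $i\in J_s$ and $i<k$ are constant. To see that the search ends, note that for large $s$ these indices form an admissible set $I$. Bands of width $v\theta\mu\xi_I$ exist in $T_{v\alpha}$. Taking $\eta=1$ gives a band of width $v\theta$ on which the learners in question have rank below $\theta$. If $\theta=1$, this band is as required. If $\theta=\omega$, apply Lemma 5.2(b).

A correct index $i$ belongs to almost all $J_s$. Hence $L_i$ is constant on almost all $B_k$. ∎

**Theorem 5.4.** *For an infinite recursive ordinal $\alpha$, the following are equivalent.*

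(a) *$\alpha=\omega^\gamma$, where $\gamma=3$ or $\gamma$ is a sum of one or two powers of $\omega$.*

(b) *For every arithmetic notation containing $\alpha$, some $\alpha$-irreducible class is exactly $\mathrm{Ex}_\alpha$-identifiable in that notation.*

(c) *Some exactly Ex-identifiable, $\alpha$-irreducible class is $\mathrm{Ex}_\alpha$-identifiable in an additive notation.*

*Moreover, for no $\alpha$ can the bound $\alpha^*$ in Theorem 4.3 be replaced by a smaller one.*

**Proof.** Condition (a) says that $\alpha=\alpha^*$. Under this condition, Proposition 5.3 with $v=1$ gives a sequence of fans to which Corollary 3.5 applies, and (b) follows. Since $\alpha$ occurs in an arithmetic notation, (b) implies (c). By Theorem 4.3, (c) implies $\alpha=\alpha^*$. For the last statement, apply (b) to $\alpha^*$ in an arithmetic notation containing $\alpha$. ∎

Many authors use Kleene's systems of notation in place of arbitrary recursive well-orderings. Call a notation a *Kleene notation* if the set of successor ordinals and the predecessor function on it are recursive. Fundamental sequences for the limit ordinals can then be found by search. The collapse persists for these notations, with $\omega^4$ taking over the role of $\omega^3$.

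**Theorem 5.5.** *Let $\alpha\ge\omega^4$. If the subclass has to be learned in a Kleene notation, then the optimal bound in Theorem 4.3 is $\omega^4$ for $\alpha<\omega^\omega$, and it is $\alpha^*$ for $\alpha\ge\omega^\omega$.*

**Proof.** Replacing every point of a notation by a copy of $\omega$ produces a Kleene notation and turns a $\beta$-counter into an $\omega\beta$-counter. So the bound $\omega\alpha^*$ is attained, and it has the stated values. For $\alpha\ge\omega^\omega$, it is optimal by Theorem 5.4.

For the other case, apply Proposition 5.3 to $\omega^3$ and $v=\omega$. This gives bands $B_k$ of width $\omega$ in $T_{\omega^4}$. Using $K'$, determine those $i<k$ for which $N_i$ is total and has finite rank on $B_k$. Then find a subband of width $1$ on which all of them are constant; it exists by Lemma 5.2(b). Let $S$ be the class which Corollary 3.5 provides for the resulting fans.

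Let $N$ be a learner with a $\beta$-counter in a Kleene notation, where $\beta<\omega^4$. Write $\mathrm{ord}(\sigma)=\omega q(\sigma)+n(\sigma)$ with $n(\sigma)$ finite. The function mapping $\sigma$ to the number representing $\omega q(\sigma)$ is recursive. Regarded as a learner, it has rank below $\omega^3$, as witnessed by $q$. So it is constant on almost all $B_k$.

On such a band, the counter takes only finitely many values. Along a chain in the band, every change of $N^\circ$ after the first requires a further decrease of the counter inside the band. Thus $N^\circ$ has finite rank on almost all $B_k$ and is constant on almost all of the fans. Consequently, $N$ $\mathrm{Ex}_\beta$-identifies only finitely many members of $S$. ∎

The two versions of [7, Theorem 4.7] show that Theorem 4.3 needs both exactness and the freedom to change the notation. The next result shows that it also needs the assumption on the original notation.

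**Theorem 5.6.** *For every recursive ordinal $\alpha=\omega^\gamma$ with $\gamma\ge1$, there is an exactly $\mathrm{Ex}_\alpha$-identifiable class which is $\alpha$-irreducible.*

**Proof.** Theorem 5.4 covers $\gamma=1$, so let $\gamma\ge2$. The idea is to test each learner for large rank, looking for one mind change at a time. A test which gets stuck yields a region on which the learner is constant. A test which goes on forever leaves only a set of small order type behind.

Write $\alpha=\omega\alpha'$, where $\alpha'$ is a limit ordinal. In some notation, choose a recursive increasing sequence of non-zero ordinals $b_k$ with limit $\alpha'$. Put $\beta_k=\omega b_k$.

**The test trees.** The tree $U_k$ consists of a root and all pairs $(s,j)$ such that

$$s=((x_1,n_1),\ldots,(x_m,n_m)),\qquad m\ge1,\qquad b_k>x_1>\ldots>x_m,$$

where $n_1,\ldots,n_m,j$ are natural numbers and $j\le n_m$. For $j<n_m$, the parent of $(s,j)$ is $(s,j+1)$. The parent of $(s,n_m)$ is the root if $m=1$, and otherwise it is $(s^-,0)$, where $s^-$ is $s$ without its last pair.

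Give $(s,j)$ the weight $\omega x_m+j$ and the root the weight $\beta_k$. The weight of each vertex is the least ordinal above the weights of its children. Order the pairs by $x_m$, then by the code of $s$, then by $j$. This is a recursive well-ordering $\prec$ of type $\beta_k$ in which children precede their parents.

Uniformly in $k$, enumerate $U_k$ without repetition as $u_0,u_1,\ldots$, with each parent listed before its children.

**The processes.** Fix $k$. For $j\le k$, we define a process $P_j(\tau)$ which enumerates nodes extending $\tau$. It also orders them linearly, placing each new node among the earlier ones at once.

The process $P_0(\tau)$ enumerates $\tau1,\tau01,\tau001,\ldots$ in increasing order.

The process $P_{j+1}(\tau)$ has two parts, run in parallel. The first is $P_j(\tau1)$. The second puts $\sigma_0=\tau2$ and goes through phases $t=1,2,\ldots$ as follows.

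- Let $u_p$ be the parent of $u_t$, and let $\tau_t$ be $\sigma_p$ followed by the entry $t$. Start a run of $P_j(\tau_t)$.
- Meanwhile, search for a node $\rho$ enumerated by this run and a number $n$ such that $N_j$ takes two different values on strings between $\tau_t$ and $\rho0^n$.
- If the search succeeds, stop the run with all its subprocesses. Put $\sigma_t=\rho0^n$, with $n$ enlarged so that $\sigma_t$ is longer than all nodes of the run. Go to phase $t+1$.

Nodes of the first part are placed below those of the second. Nodes of different phases are ordered as the corresponding vertices are ordered by $\prec$. Within one run, the order of that run is used.

**The processes yield an $\alpha$-labelling.** We check by induction on $j$ that proper extensions are placed lower and that the order is a well-ordering of type below $\alpha$. Both statements hold for $P_0$, since $\omega<\alpha$.

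In $P_{j+1}$, nodes of different parts are incomparable as strings. The same holds for nodes of phases $t,t'$ if $u_t,u_{t'}$ are incomparable in $U_k$. If $u_t$ is a proper ancestor of $u_{t'}$, the nodes of phase $t'$ extend $\sigma_t$. They are therefore longer than the nodes of phase $t$, and they are placed lower. This proves the first statement.

If all phases end, each contributes finitely many nodes, so the second part has type at most $\omega b_k=\beta_k$. Otherwise the second part consists of finitely many nodes and one full run of $P_j$. In both cases, the two parts together have type below $\alpha$.

For each $k$, now run $P_k$, with the tree $U_k$, on the one-entry string $k$. Arrange the resulting orders one after another by increasing $k$. Numbering the nodes as they appear gives a recursive well-ordering of type at most $\alpha$. Extend it at the upper end to a notation containing $\alpha$. The nodes with their positions form an $\alpha$-labelling.

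**Choice of the fans.** Given $k$, begin with the run of $P_k$ just described and descend through runs which are never stopped. In a run of $P_{j+1}$, ask $K'$ whether some phase begins and never ends. If so, pass to the run of $P_j$ in that phase. If not, pass to the first part. After $k$ steps one reaches a run $P_0(\tau)$, and $(\tau,1)$ is taken as the $k$-th fan.

Let $N_j$ be a learner of rank below $\alpha$, and let $k>j$ be so large that this rank is below $\beta_k$. Let $c$ witness this. Consider the run of $P_{j+1}$ met in the descent. If all its phases ended, then $c(\sigma_t)<c(\sigma_p)$ whenever $u_p$ is the parent of $u_t$. Induction on the weights would give $c(\sigma_0)\ge\beta_k$, a contradiction.

So the descent enters a phase which never ends. Its run enumerates all nodes $\tau0^w1$, and its search never succeeds. Hence $N_j$ is constant on the $k$-th fan. Corollary 3.5 completes the proof. ∎

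## 6 Sublearners

Following [7], an *$\mathrm{Ex}_\beta$-sublearner* for $S$ is a learner with a $\beta$-counter which Ex-identifies all of $S$ and $\mathrm{Ex}_\beta$-identifies infinitely many members of $S$. The learner of Theorem 4.3 saves mind changes by suppressing hypotheses. A sublearner cannot do this freely, since a suppressed hypothesis may be needed for another member of the class. This prevents the collapse and gives the following strengthening of the first case of [7, Theorem 5.4].

**Theorem 6.1.** *Let $\alpha=\omega^\gamma$ with $\gamma\ge1$, and fix an arithmetic notation containing $\alpha$. There is an infinite class $R$ such that*

(a) *$R$ is exactly $\mathrm{Ex}_\alpha$-identifiable in this notation;*

(b) *$R$ has an infinite exactly $\mathrm{Ex}_0$-identifiable subclass;*

(c) *$R$ has no $\mathrm{Ex}_\beta$-sublearner with $\beta<\alpha$ in any notation.*

**Proof.** Let $(L_e,\mathrm{ord}_e)$ be a $K'$-recursive list of all pairs of a learner and a total recursive function from $\mathbb N^*$ to $\mathbb N$. Legality and the learner $L_e^\circ$ depend only on this pair and not on a notation. Choose a recursive increasing sequence of non-zero ordinals $b_k$ with limit $\alpha$. We work in $T_\alpha$ with the oracle $K'$. Initially no index is marked.

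**Step $k$.** Let $\tau$ be the one-entry string of height $b_k\cdot(k+1)$. Go through the unmarked $e<k$ in increasing order. For each of them, consider the band $B=[\tau,b_k\cdot(k-e)]$ and act as follows.

(I) If $B$ contains a string which is illegal for the $e$-th pair, replace $\tau$ by such a string and continue.

(II) Otherwise, if $L_e^\circ$ is constant on a subband $[\tau',x]$ of width $1$, put $\tau_k=\tau'$, $a_k=\bar x$ and $E_k=\{L_e^\circ(\tau')\}\setminus\{?\}$. Mark $e$ and end the step.

(III) If neither case applies, continue with $\tau$ unchanged.

If the step is not ended by (II), put $\tau_k=\tau$, $a_k=\bar0$ and $E_k=\emptyset$.

Whenever $e$ is considered, $h(\tau)\ge b_k\cdot(k-e+1)$. So $B$ has width at least $b_k$. Furthermore, $h(\tau_k)>0$ in all cases.

**The class.** Apply Proposition 3.4 to the sequence which alternates between $(\tau_k,a_k,E_k)$ and $(\tau_k,\bar0,\emptyset)$. Let $f_k$ and $g_k$ be the corresponding functions, and let $R$ be the class of all of them. Then (a) holds. There are infinitely many different $g_k$, and each has final value $0$. So (b) follows from Lemma 3.1 with $Y=\{0\}$.

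**There is no sublearner.** Suppose that $L_e$ Ex-identifies $R$ and that $\mathrm{ord}_e$ is a $\beta$-counter in some notation, where $\beta<\alpha$.

First, $e$ is never marked. If it were marked at step $k$, all prefixes of $f_k$ would be legal, and $L_e^\circ$ would be constant on those extending $\tau_k$. The hypothesis to which $L_e$ converges on $f_k$ would then lie in $E_k$, and so it would be wrong.

Each index is marked at most once. Hence almost every step $k$ considers $e$, and for almost all $k$ one has $b_k>\beta+1$. At such a step, $L_e^\circ$ has rank below $b_k$ on $B$. By Lemma 5.2(a), it is constant on a subband of width $1$. As $e$ is not marked, case (I) must apply.

Thus $\tau_k$ is illegal for the $e$-th pair for almost all $k$. Both $f_k$ and $g_k$ extend $\tau_k$, so the pair $\mathrm{Ex}_\beta$-identifies only finitely many members of $R$. ∎
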